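\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\q}{\bm{q}}
\newcommand{\f}{\bm{f}}
\newcommand{\W}{\bm{W}}
\newcommand{\bP}{\bm{\Psi}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\St}{\mathcal{S}_t}

\begin{document}
\title{Sharp Convergence of Over-the-Air Federated Learning with Energy Harvesting Devices: Cooldown Weights Make the Participation Error Quadratically Small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider over-the-air (OTA) federated learning (FL) with $M$ energy harvesting devices, under the scheme of Ayg\"un, Kazemi, G\"und\"uz and Duman, which weights each update by the time since the previous energy arrival. Their convergence theorem requires a common arrival rate $\alpha$, equal dataset sizes and bounded gradients. We remove these three conditions and prove a finite-time bound whose leading constant is exact. For a common rate, intermittent participation contributes an error of order $1/((M\alpha)^2T)$ after $T$ iterations, against $1/(M\alpha T)$ for federated averaging. Among weights that depend on the elapsed time, only the linear one has this property. For unequal rates, the scheme converges to a biased model, and we determine the bias to first order. Omitting the normalization at the server gives convergence to the true minimizer, without any arrival statistics and with any number of antennas.
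\end{abstract}

\begin{IEEEkeywords}
Federated learning, energy harvesting, over-the-air aggregation, partial participation, stochastic approximation.
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), mobile devices (MDs) train a common model by sending local updates to a parameter server (PS) while their data stay in place \cite{mcmahan}. Over-the-air (OTA) aggregation lets all MDs use the same band, and a multi-antenna PS can recover the aggregate even if the MDs do not know the fading \cite{amiri}. Amplifying the updates as they shrink keeps the receiver noise from dominating \cite{amiri,sery}.

MDs that rely on harvested energy participate at random times \cite{guler}. With heterogeneous data, random participation adds an error that, in the analyses of federated averaging, is inversely proportional to the number of participants \cite{li,scaffold}. Over error-free links it can be suppressed by storing a model-sized vector for each MD \cite{scaffold,mifa}, or when participation is exactly balanced over time windows \cite{wangji}. Weights built from inter-arrival times have been used to remove participation bias for non-convex losses, again over error-free links \cite{fedau,fedawe}. The recent OTA scheme of \cite{fedoag} is unbiased under heterogeneous availability, but its transmitters must know their channels.

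For blind energy harvesting MDs, Ayg\"un \emph{et al.} \cite{aygun} proposed a normalized average in which every update is weighted by a \emph{cooldown multiplier}, the time since the previous energy arrival. The weights are meant for unequal arrival rates. However, \cite[Theorem~1]{aygun} covers only equal rates and equal dataset sizes, assumes bounded gradients, and shows no benefit from the weights. The closest later results, by Bagci \emph{et al.} \cite{bagci25,bagci26}, treat the same channel with scheduling and uniform averaging. With decaying learning rates, their bound grows with time for a finite antenna array and has a floor for an infinite one \cite[Corollary~1]{bagci26}.

In this paper we give a sharp analysis of the cooldown scheme. Theorem~\ref{th:main} is a finite-time bound for arbitrary arrival rates and dataset sizes. With the amplification mentioned above, it gives a $1/T$ rate whose constant is attained by quadratic losses. Theorem~\ref{th:const} shows that the participation part of this constant is inversely proportional to the \emph{square} of the number of participants, although an MD stores only a counter. It also identifies the bias under unequal rates, which Theorem~\ref{th:unnorm} removes. To our knowledge, the quadratic law and the bias formula are new.

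We use the Poisson equation method of stochastic approximation \cite{bmp}, a moving reference point as in the analysis of random reshuffling \cite{rr}, and the classical expansion of ratio estimators \cite{cochran}. The main new tool is Lemma~\ref{lem:arr}, a bound on long-run variances in which the mixing time of the cooldown process does not appear.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:ota} recalls the scheme. Section~\ref{sec:conv} contains the analysis, Section~\ref{sec:ex} evaluates it on examples, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
\subsection{FL Setup}
There are $M$ single-antenna MDs and a PS with $K\ge1$ antennas. The global loss is $F=\sum_m p_mF_m$ on $\mathbb{R}^{2N}$, where the data fractions $p_m>0$ sum to one. We identify $\mathbb{R}^{2N}$ with $\mathbb{C}^N$ for transmission. In iteration $t\ge0$, a participating MD starts from $\bt_m^1=\bt_{PS}(t)$ and takes $\tau$ stochastic gradient steps on fresh batches $\bm{\xi}_m^i$:
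\begin{equation}
\bt_m^{i+1}=\bt_m^i-\eta(t)\nabla F_m(\bt_m^i,\bm{\xi}_m^i),\qquad
\Delta\bt_m(t)=\bt_m^{\tau+1}-\bt_m^1 .
\end{equation}
The initial model is deterministic, and we write $\gamma(t)=\tau\eta(t)$. If the MDs in $\St$ transmit $\bm{x}_m(t)$, the $k$-th antenna receives
\begin{equation}
\bm{y}_k(t)=\sum_{m\in\St}\bm{h}_{m,k}(t)\circ\bm{x}_m(t)+\bm{z}_k(t),
\end{equation}
where $\circ$ is the entrywise product. The entries of $\bm{h}_{m,k}(t)$ are $\mathcal{CN}(0,\beta_m\sigma_h^2)$ and those of $\bm{z}_k(t)$ are $\mathcal{CN}(0,\sigma_z^2)$. All these entries, the batches and the energy arrivals are independent. We put $\beta_{\St}=\sum_{m\in\St}\beta_m$.

\subsection{Energy Harvesting Devices}
One unit of energy pays for one iteration, so $\St=\{m:E_m(t)=1\}$, where $E_m(t)$ indicates an arrival. Except in Theorem~\ref{th:unnorm}, the $E_m(t)$, $t\in\mathbb{Z}$, are independent Bernoulli variables with means $\alpha_m\in(0,1]$. Harvesting thus starts before training, and the cooldown multiplier
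\[
c_m(t)=t-\max\{t'<t:E_m(t')=1\}
\]
is always defined. It is geometric with mean $1/\alpha_m$ and independent of $E_m(t)$. Since it returns to one after an arrival and otherwise grows by one,
\begin{equation}\label{eq:tele}
c_m(t)E_m(t)-1=c_m(t)-c_m(t+1).
\end{equation}

\section{OTA FL with Energy Harvesting}\label{sec:ota}
Let $C_m(t)=p_mc_m(t)E_m(t)$ and $C(t)=\sum_mC_m(t)$. For a deterministic gain $\rho(t)>0$, the $m$-th MD sends $\bm{x}_m(t)=\rho(t)C_m(t)\Delta\bt_m(t)/\beta_m$. The PS forms
\begin{equation}\label{eq:est}
\Delta\hat\bt(t)=\frac{1}{K\sigma_h^2\rho(t)C(t)}\sum_{k=1}^K\Big(\sum_{m\in\St}\bm{h}_{m,k}(t)\Big)^{*}\circ\bm{y}_k(t)
\end{equation}
and sets $\bt_{PS}(t+1)=\bt_{PS}(t)+\Delta\hat\bt(t)$. The normalized weights are $W_m(t)=C_m(t)/C(t)$. If $\St=\emptyset$, the weights and $\Delta\hat\bt(t)$ are zero.

When $\beta_m=\beta$ and $\rho(t)=\beta$, this is the scheme of \cite{aygun}. The choice $\rho(t)=\rho/\gamma(t)$, in the spirit of \cite{amiri,sery}, makes an MD send a fixed multiple of $C_m(t)$ times its average stochastic gradient.

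The factor $1/\beta_m$ uses only the path loss. It is absent in \cite{aygun}, where the PS divides by a constant $\bar\beta$ instead. For $\tau=1$, that version is the present scheme applied to the losses $(\beta_m/\bar\beta)F_m$, so our results cover it and show that its objective is reweighted by the path losses.

\section{Convergence Analysis}\label{sec:conv}
Let $\bt^*=\argmin F$ and $F^*=F(\bt^*)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L^k}=(\E\|\cdot\|^k)^{1/k}$. The variance of a vector is the trace of its covariance. We drop the index $t$ where it is clear.

\begin{assumption}\label{as:var}
The stochastic gradients are unbiased and have variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:cvx}
Each $F_m$ is $L$-smooth and $\mu$-strongly convex. We put $\kappa=L/\mu$.
\end{assumption}

Both assumptions hold throughout. Define
\[
\nu=\max_m\frac{p_m}{\alpha_m},\quad \pi=\Pr(\St\ne\emptyset),\quad
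\bt_w=\argmin\sum_m\E[W_m]F_m,\quad \g_m=\nabla F_m(\bt_w),\quad \zeta=\max_m\|\g_m\|.
\]
We call the system \emph{homogeneous} if $\alpha_m=\alpha$ and $p_m=1/M$, as in \cite[Theorem~1]{aygun}. The losses may still differ. In that case $\nu=1/(M\alpha)$, and $\bt_w=\bt^*$ by symmetry.

The \emph{participation error} $\q(t)=\sum_mW_m(t)\g_m$ is stationary, and it is centered by the definition of $\bt_w$. Sampling, interference, energy arrivals and receiver noise enter through
\begin{align*}
V_s&=\frac{\sigma^2}{\tau}\,\E\|\W\|^2, &
V_i&=\frac1K\,\E\Big[\beta_{\St}\sum_m\frac{W_m^2}{\beta_m}\Big(\|\g_m\|^2+\frac{\sigma^2}{\tau}\Big)\Big],\\
V_e&=\lim_{T\to\infty}\frac1T\,\E\Big\|\sum_{t=0}^{T-1}\q(t)\Big\|^2, &
V_z&=\frac{N\sigma_z^2}{K\sigma_h^2}\,\E\Big[\frac{\beta_{\St}}{C^2};\,\St\neq\emptyset\Big],
\end{align*}
where $\W=(W_m)_m$. The limit exists by Lemma~\ref{lem:arr} below. The higher-order terms involve
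\[
\omega=\frac{\sum_m\beta_m}{K\beta_{\min}},\quad
\psi=12\zeta\sqrt{\frac{\nu}{\alpha_{\min}}},\quad
d=\Big(1-\frac1\tau\Big)\Big(\zeta+\frac{\sigma}{\sqrt\tau}\Big),\quad
\Lambda=3\psi+d+\sqrt{V_e}.
\]

\begin{theorem}\label{th:main}
Let $\alpha_m$, $p_m$, $\beta_m$ and $K$ be arbitrary. Suppose that $0<\eta(t)\le1/L$ and $|\gamma(t)-\gamma(t+1)|\le2L\gamma^2(t)$. Then, for all $\epsilon\in(0,1]$ and $t\ge0$,
\begin{equation}\label{eq:main}
\|\bt_{PS}(t)-\bt_w\|_{L^2}\le\gamma(t)\psi+
\bigg[\Big(\prod_{a=0}^{t-1}X(a)\Big)\big(\|\bt_{PS}(0)-\bt_w\|^2+\gamma^2(0)\psi^2\big)
+\sum_{b=0}^{t-1}Y(b)\prod_{a=b+1}^{t-1}X(a)\bigg]^{1/2},
\end{equation}
where, with $\gamma=\gamma(a)$,
\begin{align*}
X(a)&=1-(2-\epsilon)\pi\mu\gamma+\big(2\pi\mu^2+4\omega L^2/\epsilon\big)\gamma^2,\\
Y(a)&=(1+\epsilon)\gamma^2(V_s+V_i+V_e)+\frac{V_z}{\rho^2(a)}
+\frac{\gamma^3L^2\Lambda^2}{\epsilon}\Big(\frac1{\pi\mu}+(2+4\omega)\gamma\Big).
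\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $\mathcal{F}_t$ be the history before the arrivals of iteration $t$. It determines $\bt_{PS}(t)$ and $\bm{c}(t)=(c_m(t))_m$. Three lemmas describe the local steps, the channel and the arrivals. They are proved in Appendices~\ref{ap:local} and~\ref{ap:arr}.

\begin{lemma}\label{lem:local}
If the local steps start from a given point $\bt_w+\e+\bm{u}$, then $\Var\Delta\bt_m\le\gamma^2\sigma^2/\tau$ and $\E\Delta\bt_m=\bm{J}_m-\gamma\g_m+\bm{r}_m$, where
\[
\|\e+\bm{J}_m\|\le \exp(-\mu\gamma)\|\e\|,\qquad \|\bm{J}_m\|\le\gamma L\|\e\|,\qquad
\|\bm{r}_m\|\le\gamma L(\|\bm{u}\|+\gamma d).
\]
\end{lemma}

\begin{lemma}\label{lem:chan}
Given the arrivals and the local updates, with $\St\neq\emptyset$, the estimate \eqref{eq:est} has mean $\sum_mW_m\Delta\bt_m$ and variance
\[
\frac{\beta_{\St}}{K}\Big(\sum_m\frac{W_m^2}{\beta_m}\|\Delta\bt_m\|^2+\frac{N\sigma_z^2}{\sigma_h^2\rho^2(t)C^2}\Big).
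\]
\end{lemma}

\begin{lemma}\label{lem:arr}
Let $\f(t)=\f(C_1(t),\dots,C_M(t))$ be a centered, square integrable random vector, and let $D_l\f=\f-\f|_{C_l=0}$. There is a centered function $\bP(t)=\bP(\bm{c}(t))$ such that $\bm{\chi}(t)=\f(t)+\bP(t+1)-\bP(t)$ satisfies $\E[\bm{\chi}(t)|\mathcal{F}_t]=0$, and
\[
\E\|\bP\|^2\le4\sum_l\frac{\E\|D_l\f\|^2}{\alpha_l},\qquad
\mathcal{V}(\f)\triangleq\lim_{T\to\infty}\frac1T\E\Big\|\sum_{t=0}^{T-1}\f(t)\Big\|^2=\E\|\bm{\chi}\|^2\le9\sum_l\E\|D_l\f\|^2 .
\]
\end{lemma}

We first record some moments. Put $\bm{C}=(C_m)_m$, $\tC_m=C_m-p_m$ and $\tC=C-1$. The geometric law has $\E c_m^2=(2-\alpha_m)/\alpha_m^2$ and $\E c_m^k\le k!/\alpha_m^k$, so
\begin{equation}\label{eq:mom}
\E C_m=p_m,\qquad v_m\triangleq\Var C_m=\frac{2p_m^2(1-\alpha_m)}{\alpha_m},\qquad
\sum_m\E C_m^k\le k!\,\nu^{k-1}.
\end{equation}
Since $\W=\bm{C}-\tC\W$ and $\|\W\|\le1$,
\begin{equation}\label{eq:W}
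\|\W\|\le\|\bm{C}\|+|\tC|,\qquad \E\|\W\|^2\le8\nu .
\end{equation}
With $\q_{-l}=\q|_{C_l=0}$ we have $\q=W_l\g_l+(1-W_l)\q_{-l}$, and hence
\begin{equation}\label{eq:Dq}
D_l\q=W_l(\g_l-\q_{-l}),\qquad \|D_l\q\|\le2\zeta W_l .
\end{equation}
Apply Lemma~\ref{lem:arr} to $\f=\q$. By \eqref{eq:W} and \eqref{eq:Dq}, $\|\bP\|_{L^2}\le\psi$ and $\E\|\bm{\chi}\|^2=V_e\le288\nu\zeta^2$.

Define the auxiliary error $\e(t)=\bt_{PS}(t)-\bt_w-\gamma(t)\bP(t)$ and $x_t=\|\e(t)\|_{L^2}$. Lemmas~\ref{lem:local} and~\ref{lem:chan}, with $\bm{u}=\gamma(t)\bP(t)$, give
\begin{equation}\label{eq:dec}
\e(t+1)=\bm{A}-\gamma\bm{\chi}(t)+\bm{r}+\bm{n},
\end{equation}
where
\[
\bm{A}=\e(t)+\sum_mW_m\bm{J}_m,\qquad
\bm{r}=\sum_mW_m\bm{r}_m+\big(\gamma(t)-\gamma(t+1)\big)\bP(t+1),
\]
and $\bm{n}=\Delta\hat\bt-\E[\Delta\hat\bt|\mathcal{F}_t,\St]$. The first three terms of \eqref{eq:dec} are determined by $(\mathcal{F}_t,\St)$, so they are orthogonal to $\bm{n}$ in $L^2$.

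The weights sum to one on the event $\St\ne\emptyset$, which is independent of $\mathcal{F}_t$. Therefore $\|\bm{A}\|\le\|\e(t)\|$ and
\begin{equation}\label{eq:A}
\E\|\bm{A}\|^2\le\big(1-\pi+\pi\exp(-2\mu\gamma)\big)x_t^2\le(1-2\pi\mu\gamma+2\pi\mu^2\gamma^2)x_t^2 .
\end{equation}
Next, $\|\bm{r}\|_{L^2}\le\gamma^2L(3\psi+d)$, $\E\langle\e(t),\bm{\chi}(t)\rangle=0$ and $\|\bm{A}-\e(t)\|\le\gamma L\|\e(t)\|$. It follows that
\begin{align}
2\big|\E\langle\bm{A},\bm{r}-\gamma\bm{\chi}\rangle\big|&\le2\gamma^2L\Lambda x_t\le\epsilon\pi\mu\gamma x_t^2+\frac{\gamma^3L^2\Lambda^2}{\epsilon\pi\mu},\label{eq:cross}\\
\E\|\bm{r}-\gamma\bm{\chi}\|^2&\le\gamma^2\big(\sqrt{V_e}+\gamma L\Lambda\big)^2.\label{eq:chi}
\end{align}
Let $y=\|\e(t)\|+\|\bm{u}\|+\gamma d$, so that $\|y\|_{L^2}\le x_t+\gamma\Lambda$. By Lemma~\ref{lem:local}, the conditional second moment of $\Delta\bt_m$ is at most $\gamma^2\big((\|\g_m\|^2+\sigma^2/\tau)^{1/2}+Ly\big)^2$. The local updates are conditionally independent, and $\beta_{\St}\sum_mW_m^2/(K\beta_m)\le\omega$. Lemma~\ref{lem:chan} and Minkowski's inequality thus yield
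\begin{equation}\label{eq:n}
\E\|\bm{n}\|^2\le\gamma^2V_s+\gamma^2\big(\sqrt{V_i}+\sqrt\omega L(x_t+\gamma\Lambda)\big)^2+V_z/\rho^2(t).
\end{equation}
Apply $(A+B)^2\le(1+\epsilon)A^2+2B^2/\epsilon$ in \eqref{eq:chi} and \eqref{eq:n}, use $(x_t+\gamma\Lambda)^2\le2x_t^2+2\gamma^2\Lambda^2$, and add \eqref{eq:A}--\eqref{eq:n}. This gives
\begin{equation}\label{eq:rec}
x_{t+1}^2\le X(t)x_t^2+Y(t),
\end{equation}
with $X(t)\ge0$. As $\bP$ is centered, $x_0^2\le\|\bt_{PS}(0)-\bt_w\|^2+\gamma^2(0)\psi^2$. Iterating \eqref{eq:rec} and using $\|\bt_{PS}(t)-\bt_w\|_{L^2}\le x_t+\gamma(t)\psi$ proves \eqref{eq:main}.
\end{IEEEproof}

We now evaluate the constants. A single $\q(t)$ can have variance of order $\nu\zeta^2$, but its first-order part telescopes over time by \eqref{eq:tele}. Only the effect of the normalization survives.

\begin{theorem}\label{th:const}
Let $\nu\le1$ and $\bar\alpha_m=1-\alpha_m$. The following hold with absolute implied constants.
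\begin{enumerate}
\item[(a)] $\sqrt{V_e}=\sqrt{V_2}+O(\nu^{3/2}\zeta)$, where
\begin{equation}\label{eq:V2}
V_2=\sum_{m<l}p_m^2p_l^2\,\bar\alpha_m\bar\alpha_l\Big(\frac{4}{\alpha_m\alpha_l}+\frac{2}{1-\bar\alpha_m\bar\alpha_l}\Big)\|\g_m+\g_l\|^2\le12\nu^2\zeta^2 .
\end{equation}
In particular, $V_e=O(\nu^2\zeta^2)$.
\item[(b)] $\|\bt_w-\bt^*\|\le4\nu\zeta/\mu$, and
\begin{equation}\label{eq:bias}
\nabla F(\bt_w)=\sum_m\frac{2p_m^2\bar\alpha_m}{\alpha_m}\,\g_m+O(\nu^2\zeta).
\end{equation}
\item[(c)] With $\beta_\alpha=\sum_m\alpha_m\beta_m$,
\[
V_s\le\frac{8\nu\sigma^2}{\tau},\quad
V_i\le\frac{8\nu}{K}\Big(1+\frac{\beta_\alpha}{\beta_{\min}}\Big)\Big(\zeta^2+\frac{\sigma^2}{\tau}\Big),\quad
V_z\le\frac{N\sigma_z^2}{K\sigma_h^2}\Big(4\beta_\alpha+\frac{\beta_{\max}}{p_{\min}^2}e^{-1/(16\nu)}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:const}.
\end{IEEEproof}

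\begin{corollary}\label{cor:rate}
Let $\rho(t)=\rho/\gamma(t)$, $\gamma(t)=s/(\pi\mu(t+t_0))$ and $V=V_s+V_i+V_e+V_z/\rho^2$.
\begin{enumerate}
\item[(a)] If $s=3$ and $t_0\ge24\kappa/\pi+96\omega\kappa^2/\pi^2$, then for all $T$, with an absolute implied constant,
\begin{equation}\label{eq:rate}
\E\|\bt_{PS}(T)-\bt_w\|^2=O\bigg(\frac{V}{\pi^2\mu^2(T+t_0)}+\frac{\kappa^2\Lambda^2}{\pi^4\mu^2(T+t_0)^2}+\frac{t_0^3\|\bt_{PS}(0)-\bt_w\|^2}{(T+t_0)^3}\bigg).
\end{equation}
\item[(b)] If $s>1/2$ and $\eta(0)\le1/L$, then
\begin{equation}\label{eq:exact}
\limsup_{T\to\infty}\,T\,\E\|\bt_{PS}(T)-\bt_w\|^2\le\frac{s^2}{2s-1}\,\frac{V}{\pi^2\mu^2}.
\end{equation}
The limit exists and equality holds if $F_m(\bt)=\frac\mu2\|\bt-\bm{b}_m\|^2$ and the gradient noise has variance exactly $\sigma^2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In both cases $0\le\gamma(t)-\gamma(t+1)\le\pi\mu\gamma^2(t)/s\le2L\gamma^2(t)$, so \eqref{eq:rec} holds.

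(a) Take $\epsilon=1/2$ and $n=t+t_0$. The choice of $t_0$ gives $\gamma\le1/(8L)$ and $8\omega L^2\gamma\le\pi\mu/4$. Hence $X(t)\le1-3/n$ and $Y(t)\le\frac32\gamma^2V+4\gamma^3L^2\Lambda^2/(\pi\mu)$. Multiplying \eqref{eq:rec} by $n(n-1)(n-2)$ makes it telescope. The terms with $\psi$ are absorbed by the second term of \eqref{eq:rate}.

(b) Chung's lemma \cite{chung} states that if $z_t\ge0$ and $z_{t+1}\le(1-(b+o(1))/t)z_t+(h+o(1))/t^2$ with $b>1$, then $\limsup tz_t\le h/(b-1)$. If the hypothesis is an equality, then $tz_t\to h/(b-1)$. Applying it to \eqref{eq:rec} and letting $\epsilon\to0$ proves \eqref{eq:exact}, because $\gamma(T)\psi=O(1/T)$. In particular $x_t^2=O(\gamma)$.

For the quadratic losses, $\e+\bm{J}_m=(1-\eta\mu)^\tau\e$ and $\Var\Delta\bt_m=(1-O(\gamma))\gamma^2\sigma^2/\tau$. Thus $\E\|\bm{A}\|^2=(1-2\pi\mu\gamma+O(\gamma^2))x_t^2$. The left side of \eqref{eq:cross} is $O(\gamma^{5/2})$, and that of \eqref{eq:chi} is $\gamma^2V_e+O(\gamma^3)$. The conditional mean of $\Delta\bt_m$ is within $\gamma Ly$ of $-\gamma\g_m$, and $\|y\|_{L^2}=O(\sqrt\gamma)$, so $\E\|\bm{n}\|^2=\gamma^2(V-V_e)+O(\gamma^{5/2})$. Altogether $x_{t+1}^2=(1-2\pi\mu\gamma)x_t^2+\gamma^2V+O(\gamma^{5/2})$, and the equality case of the lemma applies.
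\end{IEEEproof}

\noindent\textbf{Remark.} In a homogeneous system with $M\alpha\ge1$ and $\beta_m=\beta$, we have $\pi\ge1-1/e$. Up to the $O(T^{-2})$ terms of \eqref{eq:rate},
\begin{equation}\label{eq:hom}
\frac2L\,\E\big[F(\bt_{PS}(T))-F^*\big]\le\E\|\bt_{PS}(T)-\bt^*\|^2
\le\frac{O(1)}{\mu^2T}\Big(\frac{\sigma^2}{\tau M\alpha}+\frac{\zeta^2}{(M\alpha)^2}+\frac{\zeta^2+\sigma^2/\tau}{K}+\frac{V_z}{\rho^2}\Big).
\end{equation}
For comparison, the additive term in \cite[Theorem~1]{aygun} contains $\gamma^2G^2$, where $G$ bounds the gradients. That term does not decrease with $M$ or $K$, whereas $\gamma^2(V_s+V_i+V_e)$ does. It also contains $2\eta(\tau-1)\Gamma$, where $\Gamma$ measures data heterogeneity, whereas the local drift enters $Y$ only at order $\gamma^3$. Finally, with the same gain $\rho(t)=\beta$, our receiver noise term is smaller by a factor of order $M^2$ once $M\alpha\ge32\ln M$.

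The bias and $V_e$ both come from the division by $C(t)$. This division is useful early on, since it keeps the weights convex whatever the cooldowns are. Dropping it later removes both terms, for deterministic arrival patterns as well. Unnormalized weights based on the arrival pattern go back to \cite{guler}.

\begin{theorem}\label{th:unnorm}
Fix any arrival sequence with $\max_mc_m(t)=o(\sqrt t)$. Let $\gamma(t)=1/(\mu(t+\kappa))$ and $\rho(t)=\rho/\gamma(t)$, and suppose that $\bt_{PS}(t+1)=\bt_{PS}(t)+C(t)\Delta\hat\bt(t)$ from some fixed iteration on. Then
\[
\limsup_{T\to\infty}\,T\,\E\|\bt_{PS}(T)-\bt^*\|^2\le\frac{U}{\mu^2},\qquad U=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}U_t,
\]
where
\[
U_t=\frac{\sigma^2}{\tau}\|\bm{C}(t)\|^2+\frac{\beta_{\St}}{K}\bigg(\sum_m\frac{C_m^2(t)}{\beta_m}\Big(\|\nabla F_m(\bt^*)\|^2+\frac{\sigma^2}{\tau}\Big)+\frac{N\sigma_z^2}{\sigma_h^2\rho^2}\bigg).
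\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:unnorm}.
\end{IEEEproof}

\noindent\textbf{Remark.} This covers both arrival profiles of \cite{aygun}, with unknown and unequal parameters. For Bernoulli arrivals, almost surely $c_m(t)=O(\log t)$ and $U=\E U_0<\infty$, by the Borel--Cantelli lemma and the ergodic theorem. For the uniform profile, with one arrival in each block of $T_m$ iterations, $c_m(t)<2T_m$, so $U$ is again finite.

\section{Analytical Examples}\label{sec:ex}
Consider first a homogeneous system, and let $\bar\zeta^2=\frac1M\sum_m\|\g_m\|^2$. Since $\sum_m\g_m=0$, we have $\sum_{m<l}\|\g_m+\g_l\|^2=M(M-2)\bar\zeta^2$, and \eqref{eq:V2} becomes
\begin{equation}
V_2=\Big(1-\frac2M\Big)\Big(4+\frac{2\alpha}{2-\alpha}\Big)\frac{(1-\alpha)^2\bar\zeta^2}{(M\alpha)^2}.
\end{equation}
If $M\alpha\to\infty$ with $\alpha$ bounded away from one and $\zeta/\bar\zeta$ bounded, then $V_e/V_2\to1$. By Corollary~\ref{cor:rate}(b), the order $(M\alpha)^{-2}$ in \eqref{eq:hom} is therefore exact. Other functions of the cooldown do not reach it.

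\begin{proposition}\label{pr:phi}
In a homogeneous system with fixed $\alpha<1$, let $C_m=E_m\varphi(c_m)/(M\alpha)$, where $\varphi>0$, $\E\varphi(c_m)=1$ and $\E\varphi(c_m)^6<\infty$. Then Corollary~\ref{cor:rate}(b) remains true, and
\[
\sqrt{V_e}=\bar\zeta\,\sqrt{\frac{\Var\big(\varphi(c_1)-\alpha c_1\big)}{M\alpha}}+O\Big(\frac{\zeta}{M}\Big),
\]
with an implied constant that depends on $\varphi$ and $\alpha$. The variance vanishes only for $\varphi(c)=\alpha c$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:const}.
\end{IEEEproof}

Uniform averaging over the active MDs is the case $\varphi=1$, for which $V_e$ has leading term $(1-\alpha)\bar\zeta^2/(M\alpha)$. Cooldown weights thus reduce $V_e$ by a factor of order $M\alpha$. The price is a factor of about $2-\alpha$ in $\E\|\W\|^2$, which governs $V_s$ and $V_i$. The trade is favorable when data heterogeneity dominates the gradient and receiver noise and $K\gg M\alpha\gg1$.

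Next, let $p_m=1/M$. Half of the MDs have rate $2\alpha$ and loss $\frac\mu2\|\bt-\bm{b}\|^2$, and the others have rate $\alpha$ and loss $\frac\mu2\|\bt+\bm{b}\|^2$. Then $\bt^*=0$, $\nu=1/(M\alpha)$ and $\mu\|\bm{b}\|\le\zeta\le2\mu\|\bm{b}\|$. Theorem~\ref{th:const}(b) gives
\[
\bt_w=\frac{\bm{b}}{2M\alpha}+O\Big(\frac{\|\bm{b}\|}{(M\alpha)^2}\Big).
\]
The normalized scheme therefore favors the MDs with more energy, and the bound $4\nu\zeta/\mu$ is tight up to a constant.

\section{Conclusions}\label{sec:concl}
We have determined the limit and the exact worst-case $1/T$ constant of cooldown-weighted OTA FL under Bernoulli energy arrivals with arbitrary rates. The cooldown weights make the participation error quadratically small in the number of participants. Unequal rates leave a bias of order $\max_mp_m/\alpha_m$, which disappears without the normalization. The sharpness statements concern this family of schemes and are not lower bounds for all transmitters and receivers. The normalized scheme under the uniform profile, and larger batteries, remain to be analyzed.

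\appendices
\section{Proofs of Lemmas \ref{lem:local} and \ref{lem:chan}}\label{ap:local}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
For $\eta\le1/L$, the map $\Phi(\bt)=\bt-\eta\nabla F_m(\bt)$ is $(1-\eta\mu)$-Lipschitz. A variance is half the mean squared distance between independent copies, so $\Phi$ does not increase variances. Hence $\Var\bt_m^{i+1}\le\Var\bt_m^i+\eta^2\sigma^2$, which gives the first claim.

Define $\bm{\phi}^1=\bt_w+\e$, $\bm{\phi}^{i+1}=\Phi(\bm{\phi}^i)+\eta\g_m$ and $\bm{J}_m=\bm{\phi}^{\tau+1}-\bm{\phi}^1$. This recursion fixes $\bt_w$, so $\|\bm{\phi}^{i+1}-\bt_w\|\le(1-\eta\mu)^i\|\e\|$, and each step has length at most $\eta L\|\e\|$. Both bounds on $\bm{J}_m$ follow.

The distances $\delta_i=\|\bt_m^{i+1}-\bm{\phi}^{i+1}\|_{L^2}$ satisfy $\delta_0=\|\bm{u}\|$ and $\delta_i^2\le(\delta_{i-1}+\eta\zeta)^2+\eta^2\sigma^2$. By induction, $\delta_i\le\|\bm{u}\|+\eta(i\zeta+\sqrt i\sigma)$. Finally,
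\[
\bm{r}_m=-\eta\sum_{i=1}^\tau\E\big[\nabla F_m(\bt_m^i)-\nabla F_m(\bm{\phi}^i)\big],\qquad
\|\bm{r}_m\|\le\eta L\sum_{i=0}^{\tau-1}\delta_i\le\gamma L(\|\bm{u}\|+\gamma d).
\]
The proof uses only $\g_m=\nabla F_m(\bt_w)$, so it holds for any reference point.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chan}]
Fix a symbol and an antenna, and let $H=\sum_{m\in\St}h_m$. The pair $(H,y)$ is circularly symmetric Gaussian. Thus $\E[H^*y]=\sigma_h^2\sum_m\beta_mx_m$, and the Gaussian fourth-moment formula gives
\[
\Var(H^*y)=\E|H|^2\,\E|y|^2=\sigma_h^2\beta_{\St}\Big(\sigma_h^2\sum_m\beta_m|x_m|^2+\sigma_z^2\Big).
\]
Average over the $K$ independent antennas, sum over the $N$ symbols and substitute $\bm{x}_m$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:arr}}\label{ap:arr}
The process $\bm{c}(t)$ is a stationary Markov chain with independent coordinates. Its transition operator is $P=P_1\cdots P_M$, where $P_l$ acts on the $l$-th coordinate by
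\[
(P_lu)(c)=\alpha_lu(1)+(1-\alpha_l)u(c+1).
\]
Let $\Pi_l$ be the orthogonal projection in $L^2$ that subtracts the average over $c_l$. All these operators commute and have norm at most one. The Efron--Stein inequality \cite{blm} says that a centered function $u$ of independent variables satisfies $\|u\|_{L^2}^2\le\sum_l\|\Pi_lu\|_{L^2}^2$.

Given $c_l\ge2$, the variable $c_l$ has the law of $c_l+1$. For a function of $c_l$ we therefore have
\[
\Var(P_lu)=(1-\alpha_l)^2\Var u(c_l+1)\le(1-\alpha_l)\Var u(c_l).
\]
Consequently, $P\Pi_l$ has norm at most $\sqrt{1-\alpha_l}\le1-\alpha_l/2$.

Let $\bar\f=\E[\f(t)|\bm{c}(t)]$ and $\delta_l=\|D_l\f\|_{L^2}$. The function $\f|_{C_l=0}$ depends on neither $c_l$ nor $E_l$, and $D_l\f$ vanishes unless $E_l=1$. By the Cauchy--Schwarz inequality,
\[
\|\Pi_l\bar\f\|_{L^2}\le\big\|\E[D_l\f|\bm{c}]\big\|_{L^2}\le\sqrt{\alpha_l}\,\delta_l .
\]
By Efron--Stein, $\bP=\sum_{j\ge0}P^j\bar\f$ converges in $L^2$. It is centered, it solves $\bP-P\bP=\bar\f$, and $\|\Pi_l\bP\|_{L^2}\le2\delta_l/\sqrt{\alpha_l}$. Summing the squares gives the bound on $\E\|\bP\|^2$. Moreover, $\E[\bm{\chi}(t)|\mathcal{F}_t]=\bar\f+P\bP-\bP=0$ and
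\[
\sum_{t=0}^{T-1}\f(t)=\sum_{t=0}^{T-1}\bm{\chi}(t)+\bP(0)-\bP(T),
\]
so $\mathcal{V}(\f)=\E\|\bm{\chi}\|^2$.

Now condition on $\bm{c}(t)$ and apply Efron--Stein to the arrivals of iteration $t$. If $R_l$ subtracts the average over $E_l(t)$, then
\[
\E\|\bm{\chi}\|^2\le\sum_l\big(\|R_l\f(t)\|_{L^2}+\|R_l\bP(t+1)\|_{L^2}\big)^2 .
\]
We have $\|R_l\f\|_{L^2}=\|R_lD_l\f\|_{L^2}\le\delta_l$. Averaging $\bP(t+1)$ over $E_l(t)$ gives $P_l\bP$ at the point with coordinates $c_l(t)$ and $c_m(t+1)$, $m\ne l$, and this point has the stationary law. Therefore
\begin{align*}
\|R_l\bP(t+1)\|_{L^2}^2&=\|\bP\|_{L^2}^2-\|P_l\bP\|_{L^2}^2
=\|\Pi_l\bP\|_{L^2}^2-\|P_l\Pi_l\bP\|_{L^2}^2\\
&\le\|\Pi_l\bP\|_{L^2}^2-\|P\Pi_l\bP\|_{L^2}^2
\le2\,\E\langle\Pi_l\bP,\Pi_l\bar\f\rangle\le4\delta_l^2 ,
\end{align*}
where we used $P\Pi_l\bP=\Pi_l\bP-\Pi_l\bar\f$. Hence $\E\|\bm{\chi}\|^2\le9\sum_l\delta_l^2$. \hfill\IEEEQED

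\section{Proofs of Theorem \ref{th:const} and Proposition \ref{pr:phi}}\label{ap:const}
Let $\bar\g=\sum_mp_m\g_m=\nabla F(\bt_w)$ and $\q_1=\sum_m\tC_m\g_m$. Then, also when $\St=\emptyset$,
\begin{equation}\label{eq:ratio}
\q=\bar\g+\q_1-\tC\q .
\end{equation}

\emph{Part (b).} Substitute \eqref{eq:ratio} into itself and take expectations. Since $\E\q=0$,
\begin{equation}\label{eq:gbar}
\bar\g=\sum_mv_m\g_m-\E[\tC^2\q].
\end{equation}
As $\|\q\|\le\zeta$ and $\E\tC^2=\sum_mv_m\le2\nu$, we get $\|\bar\g\|\le4\nu\zeta$. Strong convexity gives the bound on $\|\bt_w-\bt^*\|$.

Expanding the cube and using \eqref{eq:mom} gives $\E(\sum_mC_m^2)^3=O(\nu^3)$. For independent centered vectors $\bm{Z}_m$, the Marcinkiewicz--Zygmund inequality states that $\E\|\sum_m\bm{Z}_m\|^6=O\big(\E(\sum_m\|\bm{Z}_m\|^2)^3\big)$, uniformly in the dimension. Since $\sum_m\tC_m^2\le\|\bm{C}\|^2+\nu$, it bounds $\tC$ and $\q_1$. Together with \eqref{eq:W} and \eqref{eq:ratio}, this shows that
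\begin{equation}\label{eq:six}
\|\tC\|_{L^6},\ \|\W\|_{L^6}=O(\sqrt\nu),\qquad \|\q_1\|_{L^6},\ \|\q\|_{L^6}=O(\sqrt\nu\,\zeta).
\end{equation}
By \eqref{eq:ratio},
\[
\E[\tC^2\q]=\E[\tC^2]\,\bar\g+\sum_m\E[\tC_m^3]\,\g_m-\E[\tC^3\q].
\]
Each term is $O(\nu^2\zeta)$ by \eqref{eq:mom}, \eqref{eq:six} and H\"older's inequality. Now \eqref{eq:gbar} gives \eqref{eq:bias}.

\emph{Part (a).} Define
\[
\q_2=-\sum_{m<l}\tC_m\tC_l(\g_m+\g_l),\qquad \f=\q-\q_1-\q_2 .
\]
Both are centered. By \eqref{eq:tele}, $\q_1$ telescopes, so $\mathcal{V}(\q_1)=0$. Since $\sqrt{\mathcal{V}}$ is a seminorm, it suffices to prove that $\mathcal{V}(\q_2)=V_2$ and $\mathcal{V}(\f)=O(\nu^3\zeta^2)$.

We have $\E[c_m(t+1)|c_m(t)]=1+\bar\alpha_mc_m(t)$, so $c_m$ has autocovariance $\bar\alpha_m^{|j|+1}/\alpha_m^2$ at lag $j$. By \eqref{eq:tele}, the autocovariance of $\tC_m$ is $2p_m^2\bar\alpha_m/\alpha_m$ at lag zero and $-p_m^2\bar\alpha_m^{|j|}$ at lag $j\ne0$. The processes $\tC_m\tC_l$ of distinct pairs are uncorrelated, and the autocovariance of each is the product of those of its factors. Summing over all lags gives $\mathcal{V}(\q_2)=V_2$. The inequality in \eqref{eq:V2} follows from $1-\bar\alpha_m\bar\alpha_l\ge\alpha_m\alpha_l$ and $\sum_mp_m^2/\alpha_m\le\nu$.

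For the remainder, $D_l\q_1=C_l\g_l$ and $D_l\q_2=-C_l(\q_1+\tC\g_l-2\tC_l\g_l)$. Using $C_l=(1+\tC)W_l$, \eqref{eq:Dq} and \eqref{eq:ratio}, we obtain
\[
D_l\f=W_l\big(\tC^2\g_l+\tC\q_1+\tC\q-\bar\g\big)+W_lD_l\q-2C_l\tC_l\g_l .
\]
We square each of the three terms, take expectations and sum over $l$. The first gives $O(\nu^3\zeta^2)$ by \eqref{eq:six} and H\"older's inequality. Since $W_l=C_l-\tC W_l$, the second gives at most
\[
4\zeta^2\sum_l\E W_l^4\le32\zeta^2\Big(\sum_l\E C_l^4+\E\big[\|\W\|^2\tC^4\big]\Big)=O(\nu^3\zeta^2).
\]
The third gives at most $8\zeta^2\sum_l\E C_l^4=O(\nu^3\zeta^2)$. Lemma~\ref{lem:arr} now yields $\mathcal{V}(\f)=O(\nu^3\zeta^2)$.

\emph{Part (c).} The bound on $V_s$ is \eqref{eq:W}. For $l\ne m$, the weight $W_m$ is nonincreasing in $E_l$, which is independent of its other arguments. Hence $\E[W_m^2E_l]\le\alpha_l\E W_m^2$ and $\E[W_m^2\beta_{\St}]\le(\beta_m+\beta_\alpha)\E W_m^2$, which bounds $V_i$.

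In $V_z$, the event $C\ge1/2$ contributes at most $4\beta_\alpha$ to the expectation. Always $\beta_{\St}/C^2\le\beta_{\max}/p_{\min}^2$, because $C\ge|\St|p_{\min}$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and \eqref{eq:mom}, we get $\E e^{-\lambda C}\le e^{-\lambda+\lambda^2\nu}$. Markov's inequality with $\lambda=1/(4\nu)$ gives $\Pr(C<1/2)\le e^{-1/(16\nu)}$. \hfill\IEEEQED

\begin{IEEEproof}[Proof of Proposition~\ref{pr:phi}]
Lemma~\ref{lem:arr} uses only that $C_l$ is a function of $(c_l,E_l)$ that vanishes when $E_l=0$. The proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:rate}(b) therefore apply, with another finite $\psi$.

By symmetry $\bar\g=0$. Also $\E C_m=1/M$ and $\sum_m\E C_m^k=O(M^{1-k})$ for $k\le6$, so \eqref{eq:six} holds with $1/M$ in place of $\nu$. Since $D_l(\q-\q_1)=W_l(D_l\q-\q-\tC\g_l)$, Lemma~\ref{lem:arr} gives $\mathcal{V}(\q-\q_1)=O(\zeta^2/M^2)$.

Put $\tilde\varphi(c)=\varphi(c)-\alpha c$, which has mean zero. Then
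\[
M\alpha\,\tC_m=E_m\tilde\varphi(c_m)+\alpha(c_mE_m-1).
\]
The last term telescopes. The first is uncorrelated over time, because after an arrival at time $t$ the later cooldowns are independent of $c_m(t)$. Thus $\mathcal{V}(\q_1)=\bar\zeta^2\Var\tilde\varphi(c_1)/(M\alpha)$, which proves the formula. As $c_1$ takes every positive integer value, the variance is zero only if $\tilde\varphi=0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:unnorm}}\label{ap:unnorm}
Assume $U<\infty$. Take $\bt^*$ as the reference point, so that now $\g_m=\nabla F_m(\bt^*)$ and $\sum_mp_m\g_m=0$. Put $\bP(t)=\sum_mp_mc_m(t)\g_m$. By \eqref{eq:tele}, $\sum_mC_m(t)\g_m=\bP(t)-\bP(t+1)$. For $\e(t)=\bt_{PS}(t)-\bt^*-\gamma(t)\bP(t)$ and large $t$, \eqref{eq:dec} therefore holds with $\bm{\chi}=0$, with $C_m$ in place of $W_m$, and with $\bm{n}$ multiplied by $C$.

Both $C=C(t)$ and $\|\bP(t)\|$ are $o(\sqrt t)$. Lemma~\ref{lem:local} gives $\langle\e,\bm{J}_m\rangle\le-(1-\exp(-\mu\gamma))\|\e\|^2$, so
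\[
\|\bm{A}\|^2\le\big(1-2C(1-\exp(-\mu\gamma))+C^2\gamma^2L^2\big)\|\e\|^2=\big(1-(2-o(1))C/t\big)\|\e\|^2 .
\]
It also gives $\|\bm{r}\|\le(1+C)\,o(t^{-3/2})$, whence
\[
2\E\langle\bm{A},\bm{r}\rangle+\E\|\bm{r}\|^2\le o(1)(1+C)\big(x_t^2/t+1/t^2\big).
\]
Arguing as for \eqref{eq:n}, and splitting the square with parameter $t^{-1/4}$,
\[
\E\|\bm{n}\|^2\le\gamma^2\Big(\sqrt{U_t}+\sqrt\omega\,CL\big(x_t+o(t^{-1/2})\big)\Big)^2
\le\frac{(1+o(1))U_t}{\mu^2t^2}+o(1)\,C\Big(\frac{x_t^2}{t}+\frac1{t^2}\Big).
\]
Fix $\epsilon\in(0,1/2)$. For all large $t$ we obtain
\[
x_{t+1}^2\le\exp\Big(\frac{\epsilon-(2-\epsilon)C(t)}{t}\Big)x_t^2+\frac{B_t}{t^2},\qquad
B_t=\frac{(1+\epsilon)U_t}{\mu^2}+\epsilon\big(1+C(t)\big).
\]
By \eqref{eq:tele}, the partial sums of $C(t)-1$ are $o(\sqrt t)$. Summation by parts shows that $\sum_t(C(t)-1)/t$ converges. For large $j$, the product of the exponential factors over $j<t<T$ is thus at most $(1+\epsilon)(j/T)^{2-2\epsilon}$. Hence
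\[
Tx_T^2\le o(1)+\frac{1+\epsilon}{T}\sum_{j=1}^{T-1}(j/T)^{-2\epsilon}B_j .
\]
The averages of the $B_j$ have upper limit at most $(1+\epsilon)U/\mu^2+2\epsilon$, and the weights $j^{-2\epsilon}$ decrease. A second summation by parts gives
\[
\limsup_{T\to\infty}Tx_T^2\le\frac{1+\epsilon}{1-2\epsilon}\Big(\frac{(1+\epsilon)U}{\mu^2}+2\epsilon\Big).
\]
Letting $\epsilon\to0$ and noting that $\gamma(T)\|\bP(T)\|=o(T^{-1/2})$ completes the proof. \hfill\IEEEQED

\end{document}
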